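\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Rf}{\mathcal{R}^{\mathrm{fun}}}
\newcommand{\Rg}{\mathcal{R}^{\mathrm{grad}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rad}{Rad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Price of Gradient Feedback in Stochastic Search\\ with an Observable State Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider convex stochastic search in which a random state is seen before each decision. After the decision we see either the whole sampled objective or only a subgradient. Without a state, the two kinds of feedback give errors of the same order. We determine, up to logarithmic factors, how far apart they can be with a state. Suppose that observations are i.i.d., objectives are convex and 1-Lipschitz, decisions lie in the Euclidean unit ball of $\R^d$, and error is measured against the best policy in a given convex class. For every such class we give a gradient-based method whose error after $n$ observations is at most $\min(d,n)^{1/4}$ times the minimax function-based error, and at most the square root of that error, up to a factor $O(\log^{5/2}n)$. The method needs no separability, no smoothness and no knowledge of the state distribution, but it is not computationally efficient. Both bounds are sharp up to logarithms. Whenever $\min(d,n)$ exceeds a constant multiple of $\log^2 n$, we construct a class, depending on $d$ and $n$, on which they are attained even if the subgradients are exact.
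\end{abstract}

\section{Introduction}\label{sec:intro}

In stochastic search with an observable state variable, we see a state $S=s$ and would like to solve
\[
\min_{x\in\X}\ \E\left[F(x,s,Z)\mid S=s\right],
\]
where the joint distribution of the state and the outcome $Z$ is unknown. A newsvendor who reads the weather forecast before stocking $d$ products faces a problem of this form. Hannah, Powell and Blei \cite{HPB} asked for general purpose algorithms for such problems, and distinguished two ways in which data can arrive.
\begin{itemize}
\item {\bf Function-based optimization.} Observation $i$ consists of $S_i$ and the whole function $F(\cdot,S_i,Z_i)$. This newsvendor records demand.
\item {\bf Gradient-based optimization.} We see $S_i$, choose $x_i\in\X$, and receive a subgradient $\nabla F(x_i,S_i,Z_i)$. This newsvendor records only which products sold out.
\end{itemize}
Their gradient-based analysis assumes a separable, strongly convex and smooth objective, and gives no rate. In their experiments the function-based method did better. Two questions remain. Is there a gradient-based method for general convex problems? How much must any such method lose relative to function-based optimization? Without a state the answers are classical: stochastic approximation works, and it loses only a constant factor \cite{NY}.

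We answer both questions in the presence of a state. A \emph{policy} is a map $\pi$ from the state space $\St$ to $\X$, and its cost is $J(\pi)=\E F(\pi(S),S,Z)$. Prior knowledge about how decisions depend on the state is expressed by a class $\Pi$ of policies, such as linear rules, smooth rules, or mixtures of given rules. Throughout, $|\cdot|$ is the Euclidean norm, and we assume the following.

\medskip
{\bf (A1)} $\X$ is a closed convex subset of the unit ball of $\R^d$, and $\Pi$ is a known, non-empty, convex set of policies.

{\bf (A2)} The pairs $(S_i,Z_i)$ are i.i.d., and $F(0,S,Z)$ is integrable.

{\bf (A3)} Each $F(\cdot,s,z)$ is convex and 1-Lipschitz on $\R^d$, and $\nabla F(\cdot,s,z)$ is a selection of its subgradients.
\medskip

After $n$ observations a method, possibly randomized, outputs a policy $\hat\pi$, which need not belong to $\Pi$. Its \emph{error} is $\E J(\hat\pi)-\inf_{\pi\in\Pi}J(\pi)$. Let $\Rf_n(\Pi)$ and $\Rg_n(\Pi)$ be the minimax errors of function-based and gradient-based methods over all problems satisfying (A2)--(A3). We take the suprema and selections below to be measurable. The letter $C$ denotes a universal constant that may change from line to line.

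\begin{theorem}\label{thm:main}
Let $n\ge2$, $d\ge1$ and $d_n=\min(d,n)$.
\begin{enumerate}
\item[(a)] For every state space and every $\X$ and $\Pi$ satisfying (A1),
\[
\Rg_n(\Pi)\ \le\ C\log^{5/2}n\cdot\min\Big\{d_n^{1/4}\,\Rf_n(\Pi),\ \sqrt{\Rf_n(\Pi)}\Big\}.
\]
\item[(b)] Suppose that $d_n\ge C\log^2n$ and that $\X$ is the unit ball. There are a finite state space and a convex class $\Pi$, depending on $d$ and $n$, such that
\[
\Rg_n(\Pi)\ \ge\ \frac{1}{8\,d_n^{1/4}}
\qquad\text{and}\qquad
\Rf_N(\Pi)\ \le\ \frac{C\log n}{d_n^{1/2}}\sqrt{\frac nN}\quad\text{for all }N\ge1 .
\]
The lower bound holds even if the state distribution is known, exact values and subgradients of the conditional objective are observed, and $\Pi$ contains a policy that is optimal in every state.
\end{enumerate}
\end{theorem}

Taking $N=n$ in (b) shows that both terms in (a) are sharp. Thus the worst-case price of gradient feedback is $\min(d,n)^{1/4}$, up to logarithms. In fixed dimension, gradients give the function-based rate for every convex class, again up to logarithms. When $d\ge n$, an error of about $n^{-1/2}$ can deteriorate to $n^{-1/4}$. On the class in (b), about $n\log^2n/\sqrt{d_n}$ observed functions achieve an error that $n$ observed gradients cannot beat.

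The exponent comes from balancing two costs. Describing a policy in all directions at once is expensive when $d$ is large. Describing it only along the gradients currently being observed is cheap, but those directions move as our decisions change. Our method starts from a coarse description in all directions and refines it about $\sqrt d$ times along the observed gradients. Our lower bound forces about $\sqrt d$ such changes of direction, each of which requires a new pass over the states.

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:fun} collects two facts about function-based optimization. Section \ref{sec:grad} presents the gradient-based method and proves part (a). Section \ref{sec:hard} proves part (b), and Section \ref{sec:disc} concludes.

\section{Literature review}\label{sec:lit}

In operations research, function-based methods with a state were developed further in \cite{BR,BK}, among many others. A recent gradient-based method is the kernel stochastic approximation of \cite{CHH}. These results concern particular weights or decision rules, and they do not compare the best possible errors under the two kinds of feedback.

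In online learning, Hazan and Megiddo \cite{HM} compete with Lipschitz policies, and \cite{CGGG} improves such bounds by aggregating experts at several scales. Closest to our upper bound is the work on i.i.d.\ features with adversarial labels \cite{LM,RST,WHGS,WS}, which for scalar predictions obtains regret governed by the statistical complexity of the class. A scalar gradient has only two possible directions. The difficulty in our problem is that a vector gradient can point in a direction that depends on everything the method has learned.

In statistical learning, \cite{RSuT} characterizes learnability of vector-valued classes through their coordinates, and Maurer's contraction inequality \cite{Ma} is the standard quantitative tool. For linear policies with $d$ outputs it costs a factor $\sqrt d$, which empirical risk minimization can really pay \cite{MS,SK}. The factor in Theorem \ref{thm:main} is only $d^{1/4}$, although our method sees less. We know of no earlier result that determines the gap between the two kinds of feedback over general policy classes.

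In optimization, Nemirovski \cite{Ne} and Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS} bound the number of rounds needed when gradients can be queried in parallel. The second paper reaches about $\sqrt d$ rounds by introducing a ``wall'' function. Our hard objective uses a variant of that wall. We add a policy class that turns rounds into observations while remaining easy for function-based methods.

We borrow several other ideas. Experts that guess the labels and then simulate a learner come from \cite{BPS}, and second-order weight updates from \cite{CMS}. The treatment of the constraint $x\in\X$ is from \cite{CO}. Section \ref{sec:fun} uses bagging, whose stability is studied in \cite{SBW}. For leave-one-out analyses of bagging and for subsamples that keep each point with probability $1/2$, see \cite{Mo,HS}.

\section{Function-based optimization over a policy class}\label{sec:fun}

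This section contains two auxiliary bounds. A \emph{probe} is a pair $\zeta=(s,g)$ with $s\in\St$ and $|g|\le1$. For a map $h:\St\to\R^d$ we write $h[\zeta]=\ip{g}{h(s)}$. In this way $\Pi$ becomes a class of real functions on probes.

\subsection{Algorithm for function-based optimization}

We need an algorithm only when $\St$ is finite and $\Pi$ is compact. Write $f_i=F(\cdot,S_i,Z_i)$. For a set $A$ of observations, let $\pi_A$ be the minimizer of $\sum_{i\in A}f_i(\pi(S_i))$ over $\Pi$ that has least Euclidean norm. Given $N$ observations, output the average $\hat\pi$ of $\pi_A$ over all $2^N$ subsets $A$. With independent uniform signs $\xi_i$, define
\[
\Rad_N(\Pi)=\sup_{\zeta_1,\dots,\zeta_N}\E\sup_{\pi\in\Pi}\frac1N\sum_{i=1}^N\xi_i\,\pi[\zeta_i].
\]

\begin{proposition}\label{prop:bag}
If $\St$ is finite and $\Pi$ is compact, then $\Rf_N(\Pi)\le2\Rad_{N+1}(\Pi)$.
\end{proposition}

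\begin{proof}
Draw $N+1$ observations and let $A=\{i:\xi_i=1\}$. Put $x_i^\pm=\E_\xi[\pi_A(S_i)\mid\xi_i=\pm1]$. By exchangeability, $\E J(\hat\pi)=\E f_i(x_i^-)$ for every $i$. Let $g_i$ be a subgradient of $f_i$ at $x_i^-$; it does not depend on $\xi$. By convexity,
\[
f_i(x_i^-)\le f_i(x_i^+)+\ip{g_i}{x_i^--x_i^+}
\le2\,\E_\xi\big[\mathbf 1_{\{i\in A\}}f_i(\pi_A(S_i))\big]-2\,\E_\xi\big[\xi_i\ip{g_i}{\pi_A(S_i)}\big].
\]
Sum over $i$. By the definition of $\pi_A$, the first terms add up to at most $\sum_if_i(\pi(S_i))$ for any fixed $\pi\in\Pi$. The second terms add up to at most $2(N+1)\Rad_{N+1}(\Pi)$. Take expectations and divide by $N+1$.
\end{proof}

\subsection{A lower bound for function-based optimization}

We return to general $\St$ and $\Pi$. Probes $\zeta_1,\dots,\zeta_m$ are \emph{$\gamma$-shattered} if there are numbers $r_i$ such that, for each $\sigma\in\{\pm1\}^m$, some $\pi\in\Pi$ has $\sigma_i(\pi[\zeta_i]-r_i)\ge\gamma$ for all $i$. The fat-shattering dimension $\fat(\gamma)$ is the supremum of such $m$. Define
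\[
\Gamma=\sup_{\gamma>0}\ \gamma\sqrt{\min(\fat(\gamma),n)/n},
\qquad
\rho=\sup_{s\in\St,\ \pi,\pi'\in\Pi}|\pi(s)-\pi'(s)|\le2 .
\]
Since $\fat(\gamma)\ge1$ for $\gamma<\rho/2$ and $\fat(\gamma)=0$ for $\gamma>\rho/2$,
\begin{equation}\label{eq:rho}
2\Gamma\le\rho\le2\sqrt n\,\Gamma .
\end{equation}

\begin{proposition}\label{prop:assouad}
Under (A1), $\Rf_n(\Pi)\ge\Gamma/16$.
\end{proposition}

\begin{proof}
We use Assouad's method. Let $\zeta_i=(s_i,g_i)$, $i\le m$, be $\gamma$-shattered, where $1\le m\le n$. The convex hull of the $2^m$ shattering vectors $(\pi[\zeta_i]-r_i)_i$ contains $[-\gamma,\gamma]^m$, as one sees by comparing support functions. Since $\Pi$ is convex, for each $\sigma$ some $\pi_\sigma\in\Pi$ has $\pi_\sigma[\zeta_i]=r_i+\sigma_i\gamma$ for all $i$.

Let $\delta=\frac14\sqrt{m/n}$. Draw $i$ uniformly and a sign $\xi$ with mean $\delta\sigma_i$. The state is $s_i$ and the objective is $|\ip{g_i}{x}-r_i-\gamma\xi|$. Given $i$, the mean objective is minimized at $\pi_\sigma(s_i)$, and it exceeds its minimum by at least $\delta\gamma$ when $\sigma_i(\ip{g_i}{x}-r_i)\le0$. Changing one $\sigma_i$ changes the law of the $n$ observations by at most $3\delta^2n/m=3/16$ in Kullback--Leibler divergence, and hence by less than $1/2$ in total variation. For uniformly random $\sigma$, the event $\sigma_i(\hat\pi[\zeta_i]-r_i)\le0$ therefore has probability at least $1/4$. The average error is at least $\delta\gamma/4$.
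\end{proof}

\section{Gradient-based optimization over a policy class}\label{sec:grad}

The main convergence theorem is the following.

\begin{theorem}\label{thm:upper}
Let (A1)--(A3) hold and $n\ge2$. There is a gradient-based method, depending only on $\X$, $\Pi$ and $n$, whose error after $n$ observations is at most
$C\log^{5/2}n\cdot\min\{d^{1/4}\Gamma,\sqrt{\rho\Gamma}\}$.
\end{theorem}

By (\ref{eq:rho}), $\sqrt{\rho\Gamma}\le\sqrt2\,\min\{n^{1/4}\Gamma,\sqrt\Gamma\}$. So Theorem \ref{thm:upper} and Proposition \ref{prop:assouad} give Theorem \ref{thm:main}(a).

Fix $\pi_0\in\Pi$. Its error is at most $\rho$, so by (\ref{eq:rho}) we may assume that $\rho>0$ and $n\ge400$.

\subsection{Covers and weights}

The method has two ingredients. The first is a standard covering bound.

\begin{proposition}[\cite{ABCH}; Theorem 12.8 of \cite{AB}]\label{prop:abch}
Let a class of functions take values in an interval of length $\lambda$, and let $0<\alpha\le\lambda$. If its fat-shattering dimension at scale $\alpha/4$ is $q\ge1$, then its restriction to any $m$ points can be covered by at most $\exp(Cq\log^2(2m\lambda/\alpha))$ sup-norm balls of radius $\alpha$.
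\end{proposition}

Apply this to the functions $\zeta\mapsto(\pi-\pi_0)[\zeta]$, with $\lambda=2\rho$. If $\alpha>4\Gamma$, then $\fat(\alpha/4)\le16n\Gamma^2/\alpha^2$ and $\lambda/\alpha\le\sqrt n$. If $\fat(\alpha/4)=0$, one ball suffices. Set $V=C_0\,n\Gamma^2\log^2n$ with $C_0$ a large universal constant. Then $V\ge\rho^2$, and
\begin{equation}\label{eq:cover}
\begin{gathered}
\text{for every $\alpha\ge\sqrt{V/n}$, the restriction of $\Pi$ to any list of at most $2n$ probes}\\
\text{is covered by at most $\exp(V/\alpha^2)$ sup-norm balls of radius $\alpha$.}
\end{gathered}
\end{equation}

The second ingredient is a rule for weighting vector-valued recommendations. The usual second-order rules require the stepsize to be smaller than the reciprocal of the largest possible loss. Our recommendations will be small only in mean square, so we need a rule without that restriction.

\begin{proposition}\label{prop:weights}
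Let $(w_e)$ be a probability vector on a finite set, let $\Delta_e\in\R^d$, and let $\eta>0$. There are $y\in\R^d$ and a positive semidefinite matrix $A$ of trace one such that, for all $|g|\le1$,
\begin{equation}\label{eq:weights}
\sum_ew_e\exp\Big(\eta\ip{g}{y-\Delta_e}-\eta^2\ip{g}{\Delta_e}^2-\eta^2\Delta_e^TA\Delta_e\Big)\le1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $A$ minimize $\Phi(A)=\sum_ew_e\exp(-\eta^2\Delta_e^TA\Delta_e)$ over positive semidefinite matrices of trace one. Put
\[
q_e=w_e\exp(-\eta^2\Delta_e^TA\Delta_e)/\Phi(A),\qquad y=\sum_eq_e\Delta_e,\qquad M=\sum_eq_e\Delta_e\Delta_e^T .
\]
The gradient of $\Phi$ at $A$ is a negative multiple of $M$. First-order optimality therefore gives $g^TMg\le\tr(MA)$ for $|g|\le1$. By Jensen's inequality,
\[
1/\Phi(A)=\sum_eq_e\exp(\eta^2\Delta_e^TA\Delta_e)\ge\exp(\eta^2\tr(MA)).
\]
For all real $u$ we have $\exp(-u-u^2)\le1-u+u^2$: the left side is at most $1-u$ when $u\le1/2$, and is below $3/4$ otherwise. Using this with $u=\eta\ip g{\Delta_e}$, the left side of (\ref{eq:weights}) is at most
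\[
\Phi(A)\exp(\eta\ip gy)\big(1-\eta\ip gy+\eta^2g^TMg\big)\le\Phi(A)\exp(\eta^2\tr(MA))\le1 .\qedhere
\]
\end{proof}

\subsection{Algorithm for gradient-based optimization}

Set
\[
T=\big\lceil\min(\sqrt d,\rho/\Gamma)\big\rceil,\qquad b=\lfloor n/(4T)\rfloor,\qquad N=Tb,\qquad\varepsilon=\sqrt{TV\log n/n}.
\]
By (\ref{eq:rho}), $T\le2\sqrt n+1$, so $n/8\le N\le n/4$. It is enough to achieve error $C\varepsilon\log n$. If $\varepsilon>\rho/2$ we output $\pi_0$. Otherwise let $\beta_\ell=2^{-\ell}\rho$, and let $L\ge1$ be the largest integer with $\beta_L\ge\varepsilon$. Then $\beta_L<2\varepsilon$ and $L\le C\log n$.

The method runs for $T$ epochs and keeps guesses of the best policy at levels $\ell=0,\dots,L$. For $\ell\ge1$, a \emph{code} is a sequence $(a_0,\dots,a_T)$ of positive integers with
\[
a_0\le\exp(TV/\beta_\ell^2),\qquad a_j\le\exp(V/\beta_\ell^2)\quad(j\ge1).
\]
In epoch $j$ each code carries a \emph{guess} $c_j:\St\to\R^d$, defined below. Level $0$ has a single code, whose guess is always $\pi_0$. An \emph{expert} $e$ at level $\ell\ge1$ is a pair of codes, one at level $\ell$ and one at level $\ell-1$. Its recommendation $\Delta_e(s)$ is the current guess of the first code minus that of the second. Level $\ell$ has at most $\exp(4TV/\beta_\ell^2)$ experts. They start with equal weights and use the stepsize $\eta_\ell=\beta_\ell^{-2}\sqrt{TV/(LN)}$.

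\paragraph{Step 0: Form the initial guesses.}
Observe $N$ states, making arbitrary decisions. Pair each with an independent, uniformly chosen coordinate vector, and call the resulting list of probes $B_0$. For each $\ell\ge1$, use (\ref{eq:cover}) to cover $\Pi$ on $B_0$ with radius $\beta_\ell/\sqrt T$, and number the balls. The guess $c_1$ of a code is a member of $\Pi$ whose restriction lies in ball $a_0$, chosen using only $B_0$ and $a_0$. If there is none, $c_1=\pi_0$.

\medskip\noindent
Epoch $j=1,\dots,T$ consists of three steps.

\paragraph{Step 1: Make decisions and update the weights.}
This step lasts $b$ iterations. We index these iterations by $t=1,\dots,N$ across all epochs. For every state $s$ and level $\ell\ge1$, apply Proposition \ref{prop:weights} to the current weights, the vectors $\Delta_e(s)$ and $\eta_\ell$, obtaining $y_t^\ell(s)$ and $A_t^\ell(s)$. Put
\[
y_t(s)=\pi_0(s)+\sum_{\ell=1}^Ly_t^\ell(s).
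\]
Let $x_t(s)$ be the projection of $y_t(s)$ onto $\X$. Let $\nu_t(s)$ be the unit vector along $y_t(s)-x_t(s)$, or zero if these points coincide. Observe $S_t$, make the decision $x_t(S_t)$, and set $g_t=G_t(S_t,Z_t)$, where
\[
G_t(s,z)=\tfrac12\big(\nabla F(x_t(s),s,z)+\nu_t(s)\big).
\]
Multiply each weight by its exponential factor in (\ref{eq:weights}), evaluated at the state $S_t$ and $g=g_t$, and renormalize each level.

\paragraph{Step 2: Replay the epoch.}
Repeat the following $b$ times independently. Choose an iteration $t$ of this epoch's Step 1 and a level $\ell\in\{0,\dots,L\}$, both uniformly. Observe a new state $S$ and make the decision $x_t(S)$. If $\ell=0$, let $g=G_t(S,Z)$. Otherwise let $g$ be a random unit vector with $\E[gg^T\mid S,t,\ell]=A^\ell_t(S)$. The probes $(S,g)$ form a list $B_j$. Given the past, they are i.i.d.\ with a law that we call $\mu_j$. The state marginal of $\mu_j$ is the true state distribution.

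\paragraph{Step 3: Update the guesses.}
Observe $b-1$ further states $U_1,\dots,U_{b-1}$, making arbitrary decisions. For each $\ell\ge1$, use (\ref{eq:cover}) to cover $\Pi$ on $B_j$ with radius $\beta_\ell$, and number the balls. For a code at level $\ell$, let $\Pi'$ be the convex set of policies in $\Pi$ whose restriction lies in ball $a_j$. If there are none, put $c_{j+1}=c_j$. Otherwise define $c_{j+1}(s)$ as follows. Set $U_b=s$, project the vector $(c_j(U_i))_{i\le b}\in\R^{db}$ onto the closure of $\{(\pi(U_i))_{i\le b}:\pi\in\Pi'\}$, and take the last block of the projection.

\medskip\noindent
The output is $\hat\pi=N^{-1}\sum_{t=1}^Nx_t$. The method uses at most $4N\le n$ observations.

\subsection{Convergence analysis}

For a list $B$ of probes, let $\|h\|_B^2$ be the average of $h[\zeta]^2$ over $B$. For a law $\mu$ on probes, let $\|h\|_\mu^2=\E_{\zeta\sim\mu}h[\zeta]^2$. We first show that policies which agree on one sample nearly agree on another.

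\begin{proposition}\label{prop:two}
Let $B$ and $B'$ be independent i.i.d.\ samples of size $m\le n$ from the same law, and let $\beta\ge\sqrt{V/n}$. Then
\[
\E\sup\Big\{\|h\|_{B'}^2:\ h\in\Pi-\Pi,\ \max_{\zeta\in B}|h[\zeta]|\le2\beta\Big\}\le C\Big(\beta^2+\frac{V\log n}{m}\Big).
\]
\end{proposition}

\begin{proof}
Let $\alpha$ range over those of $2\beta,4\beta,8\beta,\dots$ that are at most $\rho$. There are at most $C\log n$ values. Let $N_\alpha$ be the largest number of probes in $B'$ at which an admissible $h$ has $|h|>3\alpha$. The supremum is at most $36\beta^2+36m^{-1}\sum_\alpha\alpha^2N_\alpha$.

Pair the $i$th probes of $B$ and $B'$, and generate the two samples by first drawing the pairs and then swapping each with probability $1/2$. By (\ref{eq:cover}), $\Pi-\Pi$ has a cover of radius $\alpha$ on these $2m$ probes with at most $\exp(8V/\alpha^2)$ centers, chosen before the swaps. If $N_\alpha\ge r$, some center exceeds $2\alpha$ in absolute value at $r$ or more probes, and all the probes at which it does so fall in $B'$. For a fixed center this has probability at most $2^{-r}$. Hence $\E N_\alpha\le C(1+V/\alpha^2)\le CV/\alpha^2$, where we used $\alpha^2\le\rho^2\le V$.
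\end{proof}

Now fix a comparator $\pi^*\in\Pi$. At each level $\ell\ge1$, let the \emph{true code} list, for each $j$, the first ball that contains the restriction of $\pi^*$ to $B_j$. Write $c_j^\ell$ for its guesses, and put $c_j^0=\pi_0$. The method does not know the true code. However, $c_j^\ell$ is determined by $\pi^*$ and the data gathered before epoch $j$.

\begin{proposition}\label{prop:track}
For $0\le\ell\le L$, we have $\sum_{j=1}^T\E\|c_j^\ell-\pi^*\|_{\mu_j}^2\le CT\beta_\ell^2$.
\end{proposition}

\begin{proof}
The case $\ell=0$ holds because $\beta_0=\rho$. Fix $\ell\ge1$ and drop it from the notation. Let $D_j=\E|c_j(S)-\pi^*(S)|^2$, where $S$ is an independent state.

{\bf Claim 1: $D_1\le CT\beta^2$.} If $T\ge\rho/\Gamma$, then $D_1\le\rho^2\le T^2\Gamma^2\le T\varepsilon^2\le T\beta^2$. Otherwise $T^2\ge d$. On $B_0$ we have $|(c_1-\pi^*)[\zeta]|\le2\beta/\sqrt T$. A random coordinate carries a fraction $1/d$ of the squared norm on average, so Proposition \ref{prop:two} gives
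\[
D_1\le Cd\Big(\frac{\beta^2}T+\frac{V\log n}N\Big)\le\frac{Cd\beta^2}T\le CT\beta^2 .
\]

{\bf Claim 2: $\E\|c_j-\pi^*\|^2_{\mu_j}\le2(D_j-D_{j+1})+C\beta^2$.} Condition on everything up to the end of Step 1 of epoch $j$. This fixes $c_j$ and $\mu_j$. Draw a sample $B'$ of size $b$ from $\mu_j$, independent of $B_j$. Its states are i.i.d.\ from the state distribution, so they have the same law as $(U_1,\dots,U_{b-1},S)$ in Step 3. Let $p$ be the projection in Step 3 computed on these states, and let $|\cdot|_U$ denote the root mean square Euclidean norm over them. Since $\pi^*\in\Pi'$,
\[
|c_j-p|_U^2\le|c_j-\pi^*|_U^2-|p-\pi^*|_U^2 .
\]
The projection treats the $b$ states symmetrically, so the last squared norm has the same expectation as that of its last block. After removing the conditioning, $\E|c_j-p|_U^2\le D_j-D_{j+1}$. Next,
\[
\|c_j-\pi^*\|_{B'}\le|c_j-p|_U+\|p-\pi^*\|_{B'} .
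\]
The vector $p$ is a limit of restrictions of policies that are within $2\beta$ of $\pi^*$ on $B_j$. Proposition \ref{prop:two} and $V\log n/b\le8\varepsilon^2$ give $\E\|p-\pi^*\|^2_{B'}\le C\beta^2$. Since $\E\|c_j-\pi^*\|^2_{B'}=\E\|c_j-\pi^*\|^2_{\mu_j}$, the claim follows.

Sum Claim 2 over $j$ and apply Claim 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In terms indexed by $t$, evaluate all maps at $S_t$, and let $c^\ell_{(t)}$ be the true guess for the epoch containing $t$. Put $\Delta_t^\ell=c^\ell_{(t)}-c^{\ell-1}_{(t)}$. This sequence is recommended by a single expert at level $\ell$.

Because $x_t$ is a projection onto $\X$, we have $\ip{\nu_t}{y_t-\pi^*}\ge|y_t-x_t|$. With convexity and $|\nabla F|\le1$, this gives
\begin{equation}\label{eq:split}
F(x_t,S_t,Z_t)-F(\pi^*,S_t,Z_t)\le2\ip{g_t}{y_t-\pi^*}
=2\sum_{\ell=1}^L\ip{g_t}{y_t^\ell-\Delta_t^\ell}+2\ip{g_t}{c^L_{(t)}-\pi^*}.
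\end{equation}
By (\ref{eq:weights}), every normalizing constant in Step 1 is at most one, and no normalized weight exceeds one. So on every sample path,
\begin{equation}\label{eq:regret}
\sum_t\ip{g_t}{y_t^\ell-\Delta_t^\ell}\le\frac{4TV}{\eta_\ell\beta_\ell^2}
+\eta_\ell\sum_t\Big(\ip{g_t}{\Delta_t^\ell}^2+(\Delta_t^\ell)^TA_t^\ell\Delta_t^\ell\Big).
\end{equation}
If a map $h$ is determined before epoch $j$, then conditioning on the past at each $t$ and using the definition of $\mu_j$ gives
\begin{equation}\label{eq:replay}
\E\sum_{t\in\text{epoch }j}\Big(\ip{g_t}{h}^2+\sum_{\ell=1}^Lh^TA_t^\ell h\Big)=(L+1)\,b\ \E\|h\|_{\mu_j}^2 .
\end{equation}
Apply (\ref{eq:replay}) to $h=c_j^\ell-c_j^{\ell-1}$. By Proposition \ref{prop:track}, the last sum in (\ref{eq:regret}) has expectation at most $CLN\beta_\ell^2$. With our choice of $\eta_\ell$, the right side of (\ref{eq:regret}) has expectation at most $C\sqrt{TVLN}$.

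Now apply (\ref{eq:replay}) to $h=c_j^L-\pi^*$. Proposition \ref{prop:track} and the Cauchy--Schwarz inequality give $\E\sum_t\ip{g_t}{c^L_{(t)}-\pi^*}\le CN\sqrt L\,\varepsilon$. Average (\ref{eq:split}) over $t$. Since $J$ is convex,
\[
\E J(\hat\pi)-J(\pi^*)\le CL^{3/2}\sqrt{TV/N}+C\sqrt L\,\varepsilon\le C\varepsilon\log n\le C\sqrt T\,\Gamma\log^{5/2}n .
\]
This holds for every $\pi^*\in\Pi$, and $T\le2\min(\sqrt d,\rho/\Gamma)$.
\end{proof}

\section{A hard policy class}\label{sec:hard}

We now prove Theorem \ref{thm:main}(b). If $d>n$, we carry out the construction in the first $n$ coordinates and let the objectives ignore the others. This changes neither the information available to a gradient-based method nor $\Rad_N(\Pi)$. So assume $d\le n$. With $C_1$ a large universal constant, set
\[
m=8\lceil C_1\log n\rceil,\quad\tau=\sqrt{m/d},\quad k=\Big\lfloor\frac{\sqrt d}{2m}\Big\rfloor,\quad K=km,\quad D=\Big\lceil\frac{n+1}k\Big\rceil,\quad H=kDm .
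\]
The hypothesis of (b) lets us assume $d\ge4m^2$. Then $k\ge1$, and $n$ is as large as we need once $C_1$ is large. We will use
\begin{equation}\label{eq:params}
K\le\sqrt d/2,\qquad k\tau\le1,\qquad k\tau^2K\le1/4,\qquad kD\le2n,\qquad H\le2nm .
\end{equation}

\subsection{Construction}

The state is uniform on $\St=\{1,\dots,D\}$. A \emph{path} is a sequence $\omega=(\sigma^1,\dots,\sigma^k)$ of sign tables $\sigma^j\in\{\pm1\}^{D\times m}$. There are $2^H$ paths. The \emph{node} of $\omega$ at level $j$ is the prefix $(\sigma^1,\dots,\sigma^{j-1})$. The nodes form a tree.

To each node and each state we attach a \emph{frame} of $m$ orthonormal vectors in $\R^d$, orthogonal to that state's frames at all ancestors of the node. Given their ancestors' frames, the frames are drawn uniformly, and independently across nodes and states. We will fix one realization, which is known to every method.

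For a path $\omega$ and a state $s$, let $e_{j,1},\dots,e_{j,m}$ be the frame at its level-$j$ node, and put $u_{j,r}=\sigma^j_{s,r}e_{j,r}$. Define
\[
\pi_\omega(s)=K^{-1/2}\sum_{j=1}^k\sum_{r=1}^mu_{j,r},
\]
which is a unit vector. Let $\Pi$ be the convex hull of the policies $\pi_\omega$. The directions that one state uses at level $j$ thus depend on the signs of \emph{all} states at earlier levels.

We regard policies as vectors in $\R^{Dd}$. Given a non-empty set $\mathcal A$ of paths and a path $\omega$, let $j$ be the last level at which the node of $\omega$ lies on a path in $\mathcal A$. The parts of $\pi_\omega$ that come from levels before $j$, level $j$, and levels after $j$ are its \emph{head}, \emph{middle} and \emph{tail} relative to $\mathcal A$.

\begin{proposition}\label{prop:frames}
The frames can be fixed so that both of the following hold.
\begin{enumerate}
\item[(i)] Take any node at level $j$, any state, and any unit vector $x$ orthogonal to that state's frames at the node and its ancestors. Let $Q$ be a set of tables obtained by fixing some entries and leaving at least $m/2$ entries free. Among the paths through the node with $\sigma^j\in Q$, the fraction having $|\ip{e_{i,r}}x|>\tau$ for some $i>j$ and some $r$ is at most $n^{-2}$.
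\item[(ii)] For every symmetric matrix $M$ on $\R^{Dd}$ with $0\preceq M\preceq I$ and $\tr M\le H$, there is a non-empty set of at most $n^6$ paths relative to which every tail $z$ satisfies $z^TMz\le25H/d$.
\end{enumerate}
\end{proposition}

\begin{proof}
We show that each property fails with probability less than $1/2$. We use the standard fact that a uniform unit vector $v$ in a space of dimension at least $d/2$ satisfies
\begin{equation}\label{eq:sphere}
\E\exp\ip\theta v\le\exp(|\theta|^2/d)\quad\text{for all }\theta .
\end{equation}

(i) Condition on the frames at the node and its ancestors. Take a $\tau/2$-net of the admissible vectors $x$, of size at most $(5\sqrt d)^d$. For a net point $x'$ and a table $\sigma^j$, let $Y(\sigma^j)$ be the fraction of continuations with $|\ip{e_{i,r}}{x'}|>\tau/2$ for some $i>j$ and $r$. These variables lie in $[0,1]$ and are independent for different tables. By (\ref{eq:sphere}), their means are at most $2K\exp(-m/16)\le n^{-2}/2$. By Hoeffding's inequality, their average over $Q$ exceeds $n^{-2}$ with probability at most $\exp(-2^{m/2}/(2n^4))\le\exp(-n^3)$. There are at most $2^HD(5\sqrt d)^d3^{Dm}\le\exp(Cn^2)$ choices of the node, the state, $x'$ and $Q$. A union bound proves the assertion.

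(ii) Fix $M$ and paths $\omega_0,\dots,\omega_q$, where $q=n^6$. Let $z_i$ be the tail of $\omega_i$ relative to $\{\omega_0,\dots,\omega_{i-1}\}$. Condition on all frames along these earlier paths, which determines $z_1,\dots,z_{i-1}$. The tail $z_i$ uses only other nodes. Its $D$ blocks are therefore independent, and each is uniform on a sphere of radius at most one in a space of dimension at least $d/2$. So $z_i$ satisfies (\ref{eq:sphere}) conditionally. With $G$ an independent standard Gaussian vector, the conditional expectations satisfy
\[
\E\exp\big(\tfrac d8z_i^TMz_i\big)=\E\exp\big(\tfrac{\sqrt d}2\ip{M^{1/2}G}{z_i}\big)\le\E\exp\big(\tfrac14G^TMG\big)\le\exp(H/2).
\]
Call $z_i$ \emph{large} if $z_i^TMz_i>24H/d$. This has conditional probability at most $\exp(-2H)$. The probability that some sequence of paths has $z_1,\dots,z_q$ all large is at most $2^{H(q+1)}\exp(-2Hq)\le\exp(-q)$.

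The admissible matrices have a $1/(Dd)$-net in operator norm, consisting of admissible matrices, of size at most $(3Dd)^{(Dd)^2}\le\exp(n^5)$. By a union bound, with probability greater than $1/2$ no such sequence exists for any $M$ in the net. For $M$ in the net, start with any path and keep adding paths whose tails are large. The process stops with at most $q$ paths, and then no tail is large. Since $|z|^2\le D$, passing from the net to a general $M$ adds at most $1/d$.
\end{proof}

\subsection{Analysis of function-based optimization}

We show that $\Rad_N(\Pi)\le Ck^{-1}\sqrt{n/N}$ for every $N$. Since $k\ge\sqrt d/(4m)$, Proposition \ref{prop:bag} then gives the upper bound in Theorem \ref{thm:main}(b).

Fix probes $(s_i,g_i)$, $i\le N$. Let $Y\in\R^{Dd}$ have blocks $Y_s=\sum_{i:s_i=s}\xi_ig_i$, and let $\Sigma=\E YY^T$. Then $\tr\Sigma\le N$, and $\ip Yz$ is sub-Gaussian with variance parameter $z^T\Sigma z$. We must bound $\E\max_\omega\ip Y{\pi_\omega}$. Put $\lambda=N/H$ and $M=\Sigma(\Sigma+\lambda I)^{-1}$, so that $\tr M\le H$. Decompose each $\pi_\omega$ relative to the set of paths from Proposition \ref{prop:frames}(ii).

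There are at most $kn^6$ heads, each with variance parameter at most $N$. They contribute at most $C\sqrt{N\log n}$.

Each block of a middle has norm $k^{-1/2}$. The middles contribute at most $k^{-1/2}\sum_s\E|Y_s|\le\sqrt{ND/k}$.

For a tail $z$, write $\ip Yz=\ip Y{Mz}+\ip Y{(I-M)z}$. Since $M^2\preceq M$, the first term is at most $5|Y|\sqrt{H/d}$. Since $(I-M)\Sigma(I-M)\preceq\lambda M$, the second has variance parameter at most $25N/d$. There are at most $2^H$ tails, so they contribute at most $C\sqrt{NH/d}$.

By (\ref{eq:params}) and $d\le n$, each of $\log n$, $D/k$ and $H/d$ is at most $2n/k^2$. The total is at most $C\sqrt{Nn}/k$, as required.

\subsection{Analysis of gradient-based optimization}

For a path $\omega$, a state $s$ and $1\le j\le k$, define
\begin{align*}
W_j(x)&=\max\big\{\ip vx:\ |v|\le1,\ |\ip v{e_{i,r}}|\le\tau\text{ for all }i\le j,\ r\le m\big\},\\
f_j(x)&=\max_{i\le j,\ r\le m}\big\{-\ip{u_{i,r}}x+(k-i)\tau W_j(x)\big\}.
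\end{align*}
The objective does not depend on $Z$ and is
\[
F_\omega(x,s)=\tfrac12\max\big\{f_k(x),\,-\tfrac12K^{-1/2}\big\}.
\]
It is convex, and it is 1-Lipschitz because $k\tau\le1$. We have $W_k(\pi_\omega(s))\le\tau\sqrt K$, so (\ref{eq:params}) gives $f_k(\pi_\omega(s))\le-\frac34K^{-1/2}$. Hence $\pi_\omega$ is optimal in every state, with value $-\frac14K^{-1/2}$.

The \emph{level-$j$ reply} at $x$ consists of the value $\frac12f_j(x)$ and the vector $\frac12(-u_{i,r}+(k-i)\tau v)$. Here $(i,r)$ is the lexicographically first maximizer in $f_j(x)$, and $v$ is the maximizer of least norm in $W_j(x)$. The true feedback is the level-$k$ reply when $f_k(x)\ge-\frac12K^{-1/2}$. Otherwise it is the value $F_\omega(x,s)$ and the zero vector. In both cases the vector is a subgradient of $F_\omega(\cdot,s)$ at $x$.

Given $j$, let $x_\perp$ be the component of $x$ orthogonal to the frames at levels $1,\dots,j$. Consider the conditions
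\begin{align}
&\ip{u_{j,r}}x\le0\quad\text{for some }r,\label{eq:condA}\\
&|\ip{e_{i,r}}x|\le\tau|x_\perp|\quad\text{for all }i>j\text{ and all }r.\label{eq:condB}
\end{align}

\begin{proposition}\label{prop:hide}
If (\ref{eq:condA}) and (\ref{eq:condB}) hold, then $F_\omega(x,s)\ge0$ and the true feedback equals the level-$j$ reply.
\end{proposition}

\begin{proof}
Let $v$ be the maximizer of least norm in $W_j(x)$. Its component orthogonal to the first $j$ frames is a nonnegative multiple of $x_\perp$. By (\ref{eq:condB}), $v$ also satisfies the constraints that define $W_k$. Hence $W_k(x)=W_j(x)$, with the same maximizer of least norm. Also $W_j(x)\ge|x_\perp|$.

A term of $f_k(x)$ with $i>j$ is therefore at most $\tau|x_\perp|+(k-i)\tau W_j(x)\le(k-j)\tau W_j(x)$. By (\ref{eq:condA}), some term with $i=j$ is at least $(k-j)\tau W_j(x)\ge0$. So $f_k(x)=f_j(x)\ge0$, and the first maximizers agree.
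\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(b)]
Fix a gradient-based method and draw $\omega$ uniformly. Treat the decision $\hat\pi(S)$ at a new state as iteration $n+1$. Divide the $n+1\le kD$ iterations into consecutive phases of $D$ iterations, the last possibly shorter.

We run the method with simulated feedback, keeping a record of which signs have been exposed. At the start of phase $j$, expose $\sigma^1,\dots,\sigma^{j-1}$. This determines the frames at levels $1,\dots,j$. When the method chooses $x$ in state $s$, scan the indices $r$ in decreasing order of $|\ip{e_{j,r}}x|$, breaking ties in favor of smaller $r$. Expose each $\sigma^j_{s,r}$ in turn, and stop at the first $r$ with $\ip{u_{j,r}}x\le0$. That $r$ is the first maximizer of $-\ip{u_{j,r}}x$. So the exposed signs determine the level-$j$ reply, which we give to the method. If the scan finds no such $r$, we reply with zeros. At all times, the unexposed signs are independent and uniform given the record, the states seen and the method's randomness.

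{\bf Claim 1: with probability at least $3/4$, no phase exposes more than $m/2$ signs of its own level in any state.} The number of visits to a state in one phase is binomial with mean at most one. It exceeds $m/8$ with probability at most $C\exp(-m/8)$. Each newly exposed sign stops the current scan with conditional probability at least $1/2$. If more than $m/2$ signs are exposed in at most $m/8$ visits, then at most $m/8$ of the first $m/2$ exposures stopped a scan. By Hoeffding's inequality this has probability at most $\exp(-m/16)$. A union bound over the at most $kD\le2n$ pairs of a phase and a state proves the claim.

On this event no scan exposes all $m$ signs, so (\ref{eq:condA}) holds at every iteration, with $j$ the current phase.

{\bf Claim 2: with probability at least $1/2$, both (\ref{eq:condA}) and (\ref{eq:condB}) hold at all $n+1$ iterations.} Consider an iteration in phase $j$ before which at least $m/2$ entries of $\sigma^j$ are unexposed. Condition on the record, the current state and the decision $x$. Then $\omega$ is uniform among the paths through a known node with $\sigma^j$ in a set $Q$ as in Proposition \ref{prop:frames}(i). If $x_\perp=0$, then (\ref{eq:condB}) holds. Otherwise that proposition, applied to $x_\perp/|x_\perp|$, shows that (\ref{eq:condB}) fails with probability at most $n^{-2}$. Since $(n+1)n^{-2}\le1/4$, the claim follows from Claim 1.

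On the event in Claim 2, Proposition \ref{prop:hide} and induction show that the simulated run coincides with the true run, and that $F_\omega(\hat\pi(S),S)\ge0$. The difference $F_\omega(\hat\pi(S),S)-F_\omega(\pi_\omega(S),S)$ is thus at least $\frac14K^{-1/2}$ with probability at least $1/2$, and it is never negative. For some $\omega$ the error is at least $\frac18K^{-1/2}\ge\frac18d^{-1/4}$.
\end{proof}

\section{Discussion}\label{sec:disc}

For i.i.d.\ data, convex Lipschitz objectives in Euclidean space and convex policy classes, we have given a general gradient-based method and determined the worst-case price of gradient feedback up to logarithms. The loss does not come from noise in the gradients, since our hard problems have none. It arises because the decision maker cannot choose the state. A method that could return at will to one state could take many steps there. When states arrive at random, it advances by about one step per pass over the state space.

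The results have three limitations. The method weights exponentially many experts, so it settles how many observations are needed and leaves the computational question open. The lower bound is a worst case over classes, and particular classes can have a much smaller gap. Finally, our hard objectives are neither smooth nor strongly convex. We do not know the exact price of gradient feedback when either property is assumed.

\end{document}
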